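# SHARP BOUNDS ON THE NUMBER OF COEFFICIENTS ACTIVATED BY ITERATED HARD AND SOFT SHRINKAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage algorithms for $\ell^1$-penalized least squares in $\ell^2$ have finitely supported iterates when started at zero. We determine the worst-case number of coefficients used during the entire run, in terms of $\kappa=\|K\|\|f\|/w_0$. Here $K$ is the operator, $f$ the data and $w_0$ a positive lower bound for the weights. A minimizer has at most $\kappa^2$ nonzero coefficients. For large $\kappa$, the worst case has exact order $\kappa^2\log^2\kappa$ for the iterated hard shrinkage of Bredies and Lorenz and for its fully corrective version. It has exact order $\kappa^2(\log\log\kappa)^2$ for iterated soft shrinkage with a constant step size of at most $\|K\|^{-2}$. The upper bounds hold for all bounded operators, and their order is attained by compact injective ones. A continuation in the data removes the logarithm from hard shrinkage. The main tool is a maximal inequality of Rademacher–Menshov type for the generalized conditional gradient method.

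**Key words.** sparsity constraints, iterated hard shrinkage, iterated soft shrinkage, generalized conditional gradient method, maximal inequalities

**AMS subject classifications.** 42C05, 46N10, 65K10, 90C25

## 1. Introduction.

This article is concerned with the number of coefficients which an algorithm has to store in order to minimize

$$\Psi(u)=\frac{\|Ku-f\|^2}{2}+\sum_{k\ge1}w_k|u_k| ,\qquad u\in\ell^2. \tag{1.1}$$

Here $K$ is a bounded operator from $\ell^2$ into a real Hilbert space, and $w_k\ge w_0>0$. The size of the problem is measured by the scale-invariant quantity

$$\kappa=\frac{\|K\|\,\|f\|}{w_0}.$$

A minimizer $u^*$ has at most $\kappa^2$ nonzero entries, because $K^*(f-Ku^*)$ has norm at most $\|K\|\|f\|$ and has modulus $w_k$ on the support of $u^*$. Every integer below $\kappa^2$ occurs for a multiple of the identity.

The iterated hard shrinkage of Bredies and Lorenz [5] thresholds the negative gradient and takes a convex combination of the result with the current iterate. Each search direction again has at most $\kappa^2$ nonzero entries. The iterate itself is never thresholded, however, so it accumulates the coefficients of all earlier directions. We ask how many coefficients are collected in infinitely many steps, and how this compares with iterated soft shrinkage [9]. Earlier work bears on the question from three sides.

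*Support identification* [11, 12]. Soft shrinkage converges linearly [6, 11], and Garrigos, Rosasco and Villa [11, Theorem 3.9, Corollary 4.1] prove that its iterates lie in one finite-dimensional coordinate subspace. Their estimate involves the smallest distance of an inactive dual coordinate from its threshold, which $\kappa$ does not control.

*Sparse iterates* [8, 10, 17]. Decreasing thresholds keep the individual iterates sparse under conditions of restricted isometry type [8, 17]. For an accelerated method on PageRank problems, Fountoulakis and Martínez-Rubio [10] charge each spurious coefficient to a deviation of the gradient step from its limit, and sum over the iterations. We use the same kind of charging, but estimate a maximum over the iterations.

*Working sets* [4, 7, 15]. These methods minimize over the coefficients collected so far. Known guarantees include asymptotic linear rates [4] and bounds on the working sets until a given accuracy is reached [7].

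We are not aware of a sharp bound on the total number of coefficients for any of these shrinkage iterations. We show that the worst case has order $\kappa^2\log^2\kappa$ for hard shrinkage and $\kappa^2(\log\log\kappa)^2$ for soft shrinkage. Both factors are familiar from orthogonal series. The first governs almost everywhere convergence (Rademacher and Menshov), and the second governs Cesàro summability (Kaczmarz and Menshov), see [1, 13]. We borrow dyadic chaining, lacunary subsequences and the Hilbert matrix from that theory. Chaining has also been applied recently to convergence rates of greedy algorithms [18].

Two difficulties are specific to hard shrinkage. Its increments are not orthogonal, and its duality gap oscillates. Moreover, the algorithm is discontinuous, so a lower bound requires control of every single step.

In §2 we state the algorithms and the results. Section 3 contains the maximal inequality for general convex penalties. The upper bounds are derived in §4, and §5 constructs problems which attain them.

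## 2. The algorithms and the main results.

For an iterate $u^n$ we write

$$y^n=f-Ku^n,\qquad \xi^n=K^*y^n .$$

As in [5], let $S_0=\|f\|^2/(2w_0)$ and

$$\Phi(u)=\sum_kw_k\varphi(u_k),\qquad 
\varphi(x)=\begin{cases}|x|&\text{for }|x|\le S_0\\ \dfrac{x^2+S_0^2}{2S_0}&\text{for }|x|>S_0.\end{cases} \tag{2.1}$$

The first method is [5, Algorithm 2.2] with $p=1$.

ALGORITHM 2.1 (iterated hard shrinkage).

1. **Initialization.** Let $u^0=0$.
2. **Direction.** Let $v^n_k=S_0\xi^n_k/w_k$ if $|\xi^n_k|>w_k$, and $v^n_k=0$ otherwise.
3. **Step size.** Let
$$D_n=\Phi(u^n)-\Phi(v^n)+\langle\xi^n,v^n-u^n\rangle,\qquad s_n=\min\Big\{1,\frac{D_n}{\|K(v^n-u^n)\|^2}\Big\},$$
with $s_n=1$ if the denominator vanishes.
4. **Iteration.** Let $u^{n+1}=u^n+s_n(v^n-u^n)$ and return to Step 2.

We compare it with two other methods.

ALGORITHM 2.2 (fully corrective hard shrinkage). Start with $A_0=\emptyset$. Let $u^n$ minimize $\Psi$ among the sequences supported in $A_n$, and compute $v^n$ as above. Stop if $v^n=0$. Otherwise let $A_{n+1}=A_n\cup\operatorname{supp}v^n$.

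ALGORITHM 2.3 (iterated soft shrinkage). Fix $0<\gamma\le1$ and $\tau=\gamma/\|K\|^2$. Start with $u^0=0$ and let
$$u^{n+1}_k=\operatorname{sgn}(u^n_k+\tau\xi^n_k)\,\big(|u^n_k+\tau\xi^n_k|-\tau w_k\big)_+ .$$

In each case the set of *activated* coefficients is

$$A=\{k:\ |\xi^n_k|>w_k\text{ for some }n\}.$$

For Algorithms 2.1 and 2.3 this is the union of the supports of all iterates. For Algorithm 2.2 it is the union of the working sets. Throughout, $C$ and $c$ denote positive absolute constants.

THEOREM 2.4. *Consider any problem* (1.1) *with $\kappa\ge16$.*

1. *Algorithm 2.1 satisfies $|A|\le C\kappa^2\log^2\kappa$.*
2. *Algorithm 2.2 satisfies $|A|\le C\kappa^2\log^2\kappa$, and it stops at a minimizer after at most that many steps.*
3. *Algorithm 2.3 satisfies $|A|\le C\kappa^2(\log\log\kappa)^2$, and each of its iterates has at most $4\kappa^2$ nonzero entries.*

*The three bounds also hold for $\sum_{k\in A}(w_k/w_0)^2$ in place of $|A|$.*

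THEOREM 2.5. *There is an absolute $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and each of the three algorithms (with any given $\gamma\in(0,1]$), there is a problem with $w_k=1$, $\|f\|=1$ and a compact injective $K$ of norm $\kappa$ such that*

$$|A|\ge\begin{cases}c\,\kappa^2\log^2\kappa&\text{for Algorithms 2.1 and 2.2}\\ c\,\kappa^2(\log\log\kappa)^2&\text{for Algorithm 2.3.}\end{cases}$$

*In the example for Algorithm 2.1, the minimizer has exactly one nonzero entry, while a single iterate has at least $c\,\kappa^2\log^2\kappa$.*

The logarithm can be avoided by continuation, a device known for soft shrinkage from [8, 12, 17]. Run Algorithm 2.1 in $P$ stages, keeping $S_0$ fixed. Stage $j$ uses the data $jf/P$ and starts where the previous stage ended. A stage $j<P$ ends at the first iterate with $D_n\le\|f\|^2/(2P^2)$. The last stage runs indefinitely.

THEOREM 2.6. *Let $\kappa\ge16$ and $1\le P\le\kappa$. Then the first $P-1$ stages are finite, and the set of coefficients activated in any stage satisfies*

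$$\sum_{k\in A}(w_k/w_0)^2\le C\kappa^2\Big(1+\frac{\log^2\kappa}{P}\Big).$$

*In particular, $P=\lceil\log^2\kappa\rceil$ gives the optimal order $\kappa^2$.*

## 3. A maximal inequality for generalized conditional gradient methods.

We begin with a chaining lemma. For constant $\lambda_n$ it is the Rademacher–Menshov inequality in the form used in [16]. The additional factor in (3.1) will absorb the oscillation of $D_n$. It costs little because it telescopes across the dyadic scales.

LEMMA 3.1. *Let $z^0,\dots,z^{N-1}\in\ell^2$ and $0\le t_0\le\dots\le t_{N-1}\le T$. Let $\lambda_0,\dots,\lambda_{N-1}$ lie in an interval of length $\Lambda$. Assume that $\|z^n\|^2\le T$ for all $n$ and*

$$\|z^n-z^m\|^2\le\Big(1+\lambda_m-\min_{m\le j\le n}\lambda_j\Big)(t_n-t_m)\qquad\text{for }m<n. \tag{3.1}$$

*Then, with $J=\lceil\log_22N\rceil$,*

$$\sum_k\max_n|z^n_k|^2\le10\,TJ(J+\Lambda).$$

*Proof.* We may assume $T>0$. The points $x_n=\frac12(t_n/T+n/N)$ lie in $[0,1)$ and increase by at least $2^{-J}$ in each step. Consider the half-open dyadic intervals $I\subset[0,1)$ of length at least $2^{-J}$ which contain one of these points. Let $n(I)$ minimize $\lambda_n$ subject to $x_n\in I$, and put $\lambda_I=\lambda_{n(I)}$.

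For $I\ne[0,1)$ let $\hat I$ be the parent interval and $\Delta_I=z^{n(I)}-z^{n(\hat I)}$. All indices between $n(I)$ and $n(\hat I)$ belong to points of $\hat I$. The minimum of $\lambda_j$ over these indices is therefore $\lambda_{\hat I}$, while the value at the first of them is at most $\lambda_I$. Also, $|t_{n(I)}-t_{n(\hat I)}|\le2T|\hat I|$. Hence (3.1) gives

$$\|\Delta_I\|^2\le4T|I|\,(1+\lambda_I-\lambda_{\hat I}).$$

The intervals of our family which contain a given $x$ form a chain descending from $[0,1)$. Consequently,

$$\sum_{I\neq[0,1)}\|\Delta_I\|^2\le4T\int_0^1\sum_{x\in I\neq[0,1)}(1+\lambda_I-\lambda_{\hat I})\,dx\le4T(J+\Lambda).$$

An interval of length $2^{-J}$ contains at most one point. So every $z^n$ is the sum of $z^{n([0,1))}$ and $J$ of the $\Delta_I$. Applying the Cauchy–Schwarz inequality in each coordinate yields

$$\sum_k\max_n|z^n_k|^2\le(J+1)\big(T+4T(J+\Lambda)\big)\le10\,TJ(J+\Lambda).\qquad\square$$

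For the rest of this section, let $\Phi$ be any proper, convex and lower semi-continuous functional on $\ell^2$ with $\Phi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. Put $\tilde\Psi(u)=\frac12\|Ku-f\|^2+\Phi(u)$. The generalized conditional gradient method [5, Algorithm 3.1] starts at any $u^0$ with $\Phi(u^0)<\infty$. It chooses a minimizer $v^n$ of $\Phi(v)-\langle\xi^n,v\rangle$ and continues with Steps 3 and 4 of Algorithm 2.1. For the penalty (2.1), Step 2 is such a choice [5, Proposition 4.5].

Let $r_n=\tilde\Psi(u^n)-\min\tilde\Psi$. Let $y^*$ be the common residual of the minimizers, and $\xi^*=K^*y^*$. From Lemma 3.5 and the proofs of Lemma 3.8 and Theorem 3.11 in [5] we take

$$D_n\ge r_n\ge\tfrac12\|y^n-y^*\|^2,\qquad r_n-r_{n+1}\ge\tfrac12s_nD_n. \tag{3.2}$$

The next lemma compares a residual with an earlier one. It uses the interpretation of conditional gradient steps as dual subgradient steps, see [2].

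LEMMA 3.2. *For $m\le n$ we have*

$$\|y^{n+1}-y^m\|^2\le\|y^n-y^m\|^2+s_n(2D_m-D_n).$$

*Proof.* Let $G(y)=\frac12\|y\|^2-\langle f,y\rangle+\Phi^*(K^*y)$. The choice of $v^n$ means that $\Phi^*(\xi^n)=\langle\xi^n,v^n\rangle-\Phi(v^n)$. Thus $G(y^n)=D_n-\tilde\Psi(u^n)$, and $g=K(v^n-u^n)$ is a subgradient of $G$ at $y^n$. Since $\tilde\Psi(u^m)\ge\tilde\Psi(u^n)$,

$$\langle g,y^m-y^n\rangle\le G(y^m)-G(y^n)\le D_m-D_n .$$

Now insert $y^{n+1}=y^n-s_ng$, expand the square, and use $s_n\|g\|^2\le D_n$. $\square$

THEOREM 3.3. *Assume that $0<\underline D\le D_n\le\overline D$ for $0\le n<N$, and let $J=\lceil\log_22N\rceil$. Then*

$$\sum_k\max_{n<N}|\xi^n_k-\xi^*_k|^2\le60\,\|K\|^2r_0\,J\big(J+\log_2(\overline D/\underline D)\big).$$

*Proof.* Put $\lambda_n=\log_2D_n$ and fix $m<n<N$. Let $m_1=m$, and let $m_{i+1}$ be the first $j$ with $m_i<j<n$ and $D_j<D_{m_i}/2$, as long as there is one. This produces indices $m_1,\dots,m_q$ with

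$$q\le1+\lambda_m-\min_{m\le j\le n}\lambda_j .$$

Set $m_{q+1}=n$. For $m_i\le j<m_{i+1}$ we have $2D_{m_i}-D_j\le3D_j$. By the Cauchy–Schwarz inequality and Lemma 3.2,

$$\|y^n-y^m\|^2\le q\sum_{i=1}^q\|y^{m_{i+1}}-y^{m_i}\|^2\le3q\sum_{j=m}^{n-1}s_jD_j .$$

In view of (3.2), Lemma 3.1 applies with $z^n=\xi^n-\xi^*$, $t_n=3\|K\|^2\sum_{j<n}s_jD_j$ and $T=6\|K\|^2r_0$. $\square$

## 4. Upper bounds for iterated shrinkage.

Replace $f$, $K$, $w_k$ and $u$ by $f/\|f\|$, $\|f\|K/w_0$, $w_k/w_0$ and $w_0u/\|f\|^2$. This preserves all algorithms and the set $A$. From now on we can therefore assume

$$\|f\|=w_0=1,\qquad\|K\|=\kappa,\qquad S_0=\tfrac12 .$$

The penalty $\Phi$ is again (2.1). We have $\tilde\Psi\ge\Psi$, with equality wherever $\Psi\le\frac12$. Hence the two functionals have the same minimizers, also for the data $tf$ with $0\le t\le1$. Let $y^*(t)$ be the optimal residual for these data, and $\xi^*(t)=K^*y^*(t)$.

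LEMMA 4.1. *We have $\sum_k\sup_{0\le t\le1}|\xi^*_k(t)|^2\le\kappa^2$.*

*Proof.* Monotonicity of $\partial\Phi$ gives $\langle e,(t-t')f-e\rangle\ge0$ for $e=y^*(t)-y^*(t')$. Thus $\|\xi^*(t)-\xi^*(t')\|\le\kappa|t-t'|$. Moreover, $\xi^*(0)=0$. For a partition $(t_i)$ of $[0,1]$ we get

$$\max_i|\xi^*_k(t_i)|\le\sum_i|\xi^*_k(t_i)-\xi^*_k(t_{i-1})|,$$

and the right-hand side has $\ell^2$-norm at most $\kappa$. Refining the partition proves the claim. $\square$

In particular, at most $\kappa^2$ coefficients appear along this solution path, although such paths can have exponentially many segments [14].

*Proof of Theorem 2.6 and of Theorem 2.4, part 1.* The latter is the case $P=1$. We number the iterates from zero within each stage.

We first show that every stage starts with $r_0\le2/P^2$. In the first stage, $r_0\le1/(2P^2)$. Let stage $j>1$ start at $u$, let $u'$ and $u''$ be minimizers for stages $j-1$ and $j$, and put $e=\|K(u''-u')\|$. Up to a constant, the two functionals differ by $-\langle K\,\cdot\,,f\rangle/P$. The old functional exceeds its minimum by at least $e^2/2$ at $u''$, and by at most $1/(2P^2)$ at $u$. Hence $\|K(u-u')\|\le1/P$, and

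$$r_0\le\frac1{2P^2}-\frac{e^2}2+\frac1P\Big(e+\frac1P\Big)\le\frac2{P^2}.$$

It follows that the functional of the current stage never exceeds $1$. Therefore $\|y^n\|\le\sqrt2$, $\|Ku^n\|\le3$ and $\|v^n\|\le\|\xi^n\|/2\le\kappa/\sqrt2$. This gives

$$\|K(v^n-u^n)\|\le\kappa^2,\qquad D_n\le2\kappa^2 .$$

In a stage $j<P$, let $N$ be the terminal index. In the last stage, let $N$ be the first index with $D_N\le1/(8\kappa^2)$. In both cases $D_n>1/(8\kappa^2)$ for $n<N$, so that $s_nD_n\ge1/(64\kappa^8)$. By (3.2), $N\le128\kappa^8$. Theorem 3.3 for $n<N$ and (3.2) for $n=N$ now yield

$$\sum_k\max_{n\le N}|\xi^n_k-\xi^*_k(j/P)|^2\le\frac{C\kappa^2\log^2\kappa}{P^2}. \tag{4.1}$$

For $n\ge N$ in the last stage, (3.2) gives $\|\xi^n-\xi^*(1)\|\le\frac12$.

So for each $k\in A$, either $\sup_t|\xi^*_k(t)|\ge w_k/2$, or the $k$th term of (4.1) exceeds $w_k^2/4$ in some stage. Lemma 4.1 and summation over the $P$ stages complete the proof. $\square$

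*Proof of Theorem 2.4, part 2.* Suppose that $v^0,\dots,v^{N-1}$ are nonzero. The optimality of $u^n$ implies $|\xi^n_k|\le w_k$ on $A_n$, so each step adds a new index. It also implies

$$\tfrac12\|y^n-y^m\|^2\le\Psi(u^m)-\Psi(u^n)\qquad\text{for }m<n,$$

since $u^m$ is supported in $A_n$. Apply Lemma 3.1 with $z^n=\xi^n$, $t_n=2\kappa^2(\Psi(0)-\Psi(u^n))$, $T=\kappa^2$ and $\Lambda=0$. We obtain

$$N\le\sum_{k\in A_N}w_k^2\le10\,\kappa^2\lceil\log_22N\rceil^2 .$$

This forces $N\le C\kappa^4$, and inserting that on the right gives the asserted bound. Once $v^n=0$, the iterate satisfies the optimality conditions of (1.1). $\square$

Soft shrinkage obeys an increment bound of the same kind. In addition, its residual varies little between the times $n$ and $2n$.

LEMMA 4.2. *For Algorithm 2.3, let $d^n=u^{n+1}-u^n$ and $r_n=\Psi(u^n)-\min\Psi$. Then $\|d^n\|$ is non-increasing,*

$$\sum_n\|d^n\|^2\le\tau,\qquad\sum_n(n+1)\|Kd^n\|^2\le1,$$

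*and $\|y^n-y^m\|^2\le6(r_m-r_n)$ for $m<n$.*

*Proof.* The vector $\xi^n-d^n/\tau$ is a subgradient of the weighted $\ell^1$-norm at $u^{n+1}$. Put $p^{n+1}=(K^*K-\tau^{-1})d^n$, so that $\|p^{n+1}\|\le\|d^n\|/\tau$. For every $u$,

$$\Psi(u)\ge\Psi(u^{n+1})+\langle p^{n+1},u-u^{n+1}\rangle+\tfrac12\|K(u-u^{n+1})\|^2. \tag{4.2}$$

The choice $u=u^n$ gives $\|d^n\|^2\le2\tau(r_n-r_{n+1})$. Since $r_0\le\frac12$, the first sum is at most $\tau$.

Soft shrinkage is non-expansive, hence

$$\|d^{n+1}\|^2\le\|d^n-\tau K^*Kd^n\|^2\le\|d^n\|^2-\tau\|Kd^n\|^2 .$$

Thus $\|d^n\|$ is non-increasing and $\sum_{j\ge n}\|Kd^j\|^2\le\|d^n\|^2/\tau$. Summing over $n$ bounds the second sum. Finally, (4.2) at the point $u^n$ with $u=u^m$ yields

$$\tfrac12\|y^n-y^m\|^2\le r_m-r_n+\frac{\|d^{n-1}\|}{\tau}\sum_{j=m}^{n-1}\|d^j\|\le r_m-r_n+\frac1\tau\sum_{j=m}^{n-1}\|d^j\|^2\le3(r_m-r_n).\qquad\square$$

*Proof of Theorem 2.4, part 3.* Let $n_i=2^i\lceil1/\gamma\rceil$ for $0\le i\le R$, where $R=\lceil4\log_2\kappa\rceil$. Apply Lemma 3.1 to $z^i=\xi^{n_i}$ with $t_i=6\kappa^2(r_0-r_{n_i})$, $T=3\kappa^2$ and $\Lambda=0$. This gives

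$$\sum_k\max_{i\le R}|\xi^{n_i}_k|^2\le C\kappa^2(\log\log\kappa)^2 .$$

On a block $a\le n\le b$, the squared oscillations of the coordinates $\xi^n_k$ sum to at most $(b-a)\kappa^2\sum_{a\le j<b}\|Kd^j\|^2$. By Lemma 4.2, the block $[0,n_0]$ contributes at most $n_0\kappa^4\tau\le2\kappa^2$. The blocks $[n_i,n_{i+1}]$ together contribute at most $\kappa^2$. Hence

$$\sum_k\max_{n\le n_R}|\xi^n_k|^2\le C\kappa^2(\log\log\kappa)^2 .$$

For the remaining steps we use $r_n\le\|u^*\|^2/(2\tau n)$ from [3, Theorem 3.1]. Since $\|u^*\|\le\frac12$ and $\tau n_R\ge\kappa^2$, we get $\|\xi^n-\xi^*\|\le\frac12$ for $n\ge n_R$. An index activated at such a time has $|\xi^*_k|\ge w_k/2$. These indices contribute at most $4\kappa^2$ to $\sum_{k\in A}w_k^2$.

Lastly, $\xi^n-d^n/\tau$ has modulus $w_k$ on the support of $u^{n+1}$. Its norm is at most $\kappa+\|d^0\|/\tau\le2\kappa$, which bounds the support of each iterate. $\square$

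## 5. Worst-case problems.

We now prove Theorem 2.5, with $w_k=1$ throughout. We first construct finite matrices of norm less than $\kappa$ and make them injective in §5.3. A column $a$ is *selected* at time $n$ if $|\langle a,y^n\rangle|>1$.

Let $L$ be a large even integer and $M=3L$. Let $e_0,\dots,e_M$ be orthonormal and $\bar e=M^{-1/2}\sum_{i=1}^Me_i$. For $i\in E=\{L+2,L+4,\dots,2L\}$ put

$$h_i=\sum_{l=1}^L\frac{e_{i+l}-e_{i-l}}l .$$

These vectors are rows of a convolution whose symbol has modulus $2|\sum_{l\le L}\sin(l\omega)/l|\le4$. Therefore

$$\sum_{i\in E}\langle h_i,y\rangle^2\le16\|y\|^2,\qquad\langle h_i,e_i\rangle=\langle h_i,\bar e\rangle=\langle h_i,e_0\rangle=0. \tag{5.1}$$

In all examples the coordinates of the residual decrease one after another. Then $\langle h_i,y^n\rangle$ has a logarithmic peak when coordinate $i$ is reached. Many copies of a column close to a multiple of $h_i$ are selected at this peak.

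### 5.1. Iterated hard shrinkage.

Let $f=e_0$ and $b=e_0-\bar e/2$. Write

$$x^n=Ku^n=f-y^n,\qquad\sigma_n=\|u^n\|_1-\langle x^n,y^n\rangle .$$

Along any run we have $\Phi(u^n)\le\frac12$, and hence $\Phi(u^n)=\|u^n\|_1$.

*The first two steps.* The first two columns are $\frac85b$ and $\frac65b$. Suppose that no other column is selected at times $0$ and $1$, which we verify below. Direct computation gives

$$v^0=(\tfrac45,\tfrac35),\quad s_0=\tfrac1{10},\quad x^1=\tfrac15b,\qquad v^1=(\tfrac35,0),\quad s_1=\tfrac{50}{361},\quad x^2=\tfrac{29}{95}b .$$

Then $\langle b,y^2\rangle=\frac58-\frac1{152}$. Both coefficients are now positive, and both columns are strictly below the threshold. Thus $\sigma:=\sigma_2$ is an absolute constant in $(0,\frac12)$. The coordinates $1,\dots,M$ of $y^2$ all equal $\delta=\frac{29}{190}M^{-1/2}$.

*A formal run.* To each further step we assign a vector $h$ and a multiplicity $q$. Go through $i=1,\dots,M$ in order:

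- if $i\in E$, first make a *short step* with $(h,q)=(h_i,L^3)$;
- in every case, make a *long step* with $(h,q)=(e_i,100)$.

Number these steps by $n=2,\dots,N-1$. For step $n$, append $q$ copies of the column

$$a^n=\frac2q\Big(x^n+\frac{\mu_n\,h}{\langle h,y^n\rangle}\Big),\qquad\mu_n=\frac q2-\langle x^n,y^n\rangle. \tag{5.2}$$

It satisfies $\langle a^n,y^n\rangle=1$.

Suppose that the columns selected at time $n$ are exactly $q$ unused ones, each with inner product $\theta>1$ with $y^n$. Then $v^n$ equals $\theta/2$ on them, and $D_n=\sigma_n+q(\theta^2-1)/4$. The *formal run* applies these formulas to the copies of $a^n$ with $\theta=1$.

In this run $K(v^n-u^n)=\mu_nh/\langle h,y^n\rangle$ and $s_n=\sigma_n\langle h,y^n\rangle^2/(\mu_n\|h\|)^2$, provided the latter lies in $(0,1)$. The increment $d^n=x^{n+1}-x^n=y^n-y^{n+1}$ then satisfies

$$d^n=\frac{\sigma_n}{\mu_n}\,\frac{\langle h,y^n\rangle}{\|h\|^2}\,h,\qquad\sigma_{n+1}=\sigma_n+\langle x^n,d^n\rangle. \tag{5.3}$$

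The second formula follows from $\|u^{n+1}\|_1=\|u^n\|_1+s_n(\mu_n-\sigma_n)$, $\langle d^n,y^n\rangle=s_n\mu_n$ and $\|d^n\|^2=s_n\sigma_n$.

LEMMA 5.1. *Let $L$ be large and $t=\sigma\delta/60$. Along the recursion* (5.3)*,*

$$|\sigma_n-\sigma|\le\frac\sigma{100},\qquad\|y^n-y^2\|\le\frac\sigma{100},\qquad\|x^n\|\le2,\qquad\Big|\mu_n-\frac q2\Big|\le2 .$$

*The short steps have total length $O(L^{-2})$. Long step $i$ has increment $t_ie_i$ with $t\le t_i\le\frac32t$. The formal run is well defined, with $0<s_n<1$.*

*Proof.* We use induction. As long as the bound on $\sigma_n$ holds, (5.3) is a relaxed projection of $y^n$ onto $h^\perp$ with parameter $\sigma_n/\mu_n\in(0,1)$. This preserves $\|y^n\|\le1$, and with it the bounds on $x^n$ and $\mu_n$. Each short step therefore has length $O(L^{-3})$.

Before long step $i$, the $i$th coordinate of the residual has been changed by short steps only. It equals $\delta+O(L^{-2})$. Since $48\le\mu_n\le52$, the bounds on $t_i$ follow. Using $\langle x^n,e_i\rangle=-\langle y^n,e_i\rangle$, we obtain

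$$\|y^{n+1}-y^2\|\le\tfrac32t\sqrt M+o(1),\qquad|\sigma_{n+1}-\sigma|\le\tfrac32t\delta M+o(1).$$

Both are less than $\sigma/100$ for large $L$, which closes the induction.

By (5.1), $\langle h_i,y^2\rangle=0$. If the long steps $1,\dots,m$ have been completed at time $j\ge2$, then

$$\langle h_i,y^j\rangle=\sum_{l\le m,\ 0<|i-l|\le L}\frac{t_l}{i-l}+O(L^{-2}). \tag{5.4}$$

At the time $n$ of the short step with $h_i$, this gives

$$t\log L\le\langle h_i,y^n\rangle\le4. \tag{5.5}$$

So $\langle h,y^n\rangle>0$ in every step, and $0<s_n\le\sigma_n/\mu_n^2<1$. $\square$

LEMMA 5.2. *For large $L$, the formal run satisfies $|\langle a^n,y^j\rangle|<1$ for all $j\in\{0,\dots,N\}\setminus\{n\}$. The first two columns are strictly below the threshold for $2\le j\le N$.*

*Proof.* The last statement follows from $\|b\|\sigma/100<\frac1{152}$. Let $(h,q)$ belong to step $n$. For $j\ge2$ put $\rho=\langle h,y^j\rangle/\langle h,y^n\rangle$.

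For a long step, $\rho>0$. For a short step, (5.4) and $t\le t_l\le\frac32t$ give $\rho\ge-\frac12-o(1)\ge-\frac23$. By (5.2),

$$\langle a^n,y^j\rangle\ge-\frac23-\frac{20}{3q}>-1 .$$

For the upper bound, write

$$\frac q2\big(\langle a^n,y^j\rangle-1\big)=B_1+B_2,\qquad B_1=\langle x^n,y^j-y^n\rangle,\quad B_2=\mu_n(\rho-1).$$

Lemma 5.1 gives $|B_1|\le\sigma/25$, and (5.3) gives $B_2=-\sigma_n$ for $j=n+1$. Recall that $t$ and $\delta$ have order $L^{-1/2}$. We show $B_1+B_2<0$ in four cases.

1. *Long step, $j>n$.* After time $n+1$, the value $\langle h,y^j\rangle$ changes by $O(L^{-2})$. Hence $B_2=-\sigma_n+o(1)$.

2. *Short step with $h_i$, $j>n$.* The next step is long step $i$, which leaves $\langle h_i,y^j\rangle$ unchanged. It is followed by long step $i+1$, which lowers this value by at least $t$. All later steps together raise it by at most $O(L^{-2})$. Hence $B_2\le-\sigma_n$.

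3. *Short step with $h_i$, $j<n$.* Long step $i-1$ has not been completed at time $j$. By (5.4), $\langle h_i,y^j\rangle\le\langle h_i,y^n\rangle-t/2$. By (5.5), $B_2\le-\mu_nt/8$, which tends to $-\infty$ as $L\to\infty$.

4. *Long step $i$, $j<n$.* Here $B_2=O(L^{-3/2})$. Since all increments are orthogonal to $f$, we have $B_1=-\sum_{l=j}^{n-1}\langle y^n,d^l\rangle$. Each long step contributes at most $-t\delta/2\le-c/L$ to $B_1$, and the short steps contribute $O(L^{-2})$. This settles the case if the sum contains a long step. Otherwise $j=n-1$ is the short step with $h_i$. Then $B_2=0$ by (5.1). Also $B_1<0$, because $d^j$ is a positive multiple of $h_i$ and $\langle h_i,y^n\rangle=(1-\sigma_j/\mu_j)\langle h_i,y^j\rangle>0$.

Finally, $|\langle a^n,f\rangle|\le4/q<1$ and $|\langle a^n,y^2\rangle|\le1$. By convexity,

$$|\langle a^n,f-\beta b\rangle|<1\qquad\text{for }0\le\beta<\tfrac{29}{95}. \tag{5.6}$$

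This covers $j=0$ and $j=1$. $\square$

*From the formal run to the algorithm.* Let $\theta>1$. For $n=2,3,\dots$ in turn, replace $a^n$ by $\theta a^n/\langle a^n,y^n(\theta)\rangle$. Here $y^n(\theta)$ results from the preceding steps with the prescribed selections. All these quantities are continuous at $\theta=1$.

For $\theta$ close to $1$, the finitely many strict inequalities of Lemma 5.2 persist. Algorithm 2.1 then selects exactly the prescribed columns. Since all step sizes lie in $(0,1)$, every entry of $u^N$ is positive, so

$$|\operatorname{supp}u^N|\ge L^3|E|=L^4/2 .$$

*The minimizer.* The vector $u^*=(\frac3{16},0,0,\dots)$ has residual $f-\frac3{10}b$. Its inner product with the first column is $1$, and with the second it is $\frac34$. All other columns are strictly below the threshold, by (5.6) and for $\theta$ close to $1$. Hence $u^*$ is the unique minimizer.

*The norm.* For a unit vector $y$, (5.2) gives

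$$q\langle a^n,y\rangle^2\le C\Big(1+q\,\frac{\langle h,y\rangle^2}{\langle h,y^n\rangle^2}\Big).$$

Summing over $n$ and using (5.1) and (5.5), we find an absolute $C_1$ with

$$\|K\|^2\le C\Big(L+\frac1{\delta^2}+\frac{L^3}{t^2\log^2L}\Big)\le\frac{C_1L^4}{\log^2L}.$$

Given a large $\kappa$, let $L$ be the largest even integer for which the right-hand side is less than $\kappa^2$. Then $\log L\ge\frac13\log\kappa$ and $L^4\ge c\,\kappa^2\log^2\kappa$, as required.

### 5.2. The fully corrective method and soft shrinkage.

Now let $f=\bar e$ and $\delta=M^{-1/2}$. Algorithm 2.3 is run with the fixed step size $\tau=\gamma/\kappa^2$. For both methods, a column which barely exceeds the threshold has little effect. This allows a simpler construction.

LEMMA 5.3. *Let $L\le\kappa$ be large. Run Algorithm 2.2 or 2.3 for $N$ steps with a matrix $K_0$ of norm at most $\kappa/2$. Assume that*

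$$\Theta_i:=\max_{n\le N}|\langle h_i,y^n\rangle|\ge\tfrac12\delta\log L\qquad\text{for all }i\in E. \tag{5.7}$$

*For Algorithm 2.2, assume also that $|\xi^n_k|\ne1$ for $k\notin A_n$ and $n\le N$. Then one can append at least $c\,\kappa^2\log^2L$ columns, keeping the norm below $\kappa$, such that all of them are activated.*

*Proof.* Let $\nu_i$ be the first time at which $\Theta_i$ is attained, and let $q=\lfloor\kappa^2\delta^2\log^2L/128\rfloor$. For $\theta\ge1$ define a run with residuals $y^n(\theta)$ as follows. At time $\nu_i$, append $q$ copies of

$$\frac{\theta\,h_i}{|\langle h_i,y^{\nu_i}(\theta)\rangle|}.$$

For Algorithm 2.2, put these columns into the working set at that time, and add the columns of $K_0$ as in the original run.

For $\theta=1$, no new column exceeds the threshold up to time $N$, so the residuals are the original ones. By induction on $n$, the residuals are continuous at $\theta=1$. For soft shrinkage this is immediate. For Algorithm 2.2, the minimizers on a fixed working set are bounded. Their cluster points solve the limiting problem, whose residual is unique.

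Take $\theta>1$ close to $1$. The $i$th group is then strictly below the threshold before time $\nu_i$ and is selected at time $\nu_i$. In Algorithm 2.2, the selection among the old columns is unchanged by assumption. So we have constructed the true run for the enlarged matrix.

By (5.1) and (5.7), the squared norm of this matrix at $\theta=1$ is at most $\kappa^2/4+64q/(\delta\log L)^2\le\frac34\kappa^2$. The number of new columns is $qL/2\ge c\,\kappa^2\log^2L$. $\square$

*Algorithm 2.2.* Let $L=2\lfloor\kappa^{1/3}\rfloor$ and $\alpha=\kappa/4$, so that $M/\alpha\le\delta/2$ for large $\kappa$. Let $K_0$ have the columns

$$a_1=\alpha e_1,\qquad a_j=\alpha(e_j-e_{j-1})\quad(2\le j\le M).$$

We claim that for $n\le2L$ we have $A_n=\{1,\dots,n\}$ and

$$y^n=\sum_{j=1}^n\frac j\alpha\,e_j+\delta\sum_{j=n+1}^Me_j .$$

For this vector, $\langle a_j,y^n\rangle$ equals $1$ if $j\le n$. It equals $\alpha\delta-n>1$ if $j=n+1$, and $0$ if $j>n+1$. Moreover, $f-y^n$ is a non-negative combination of $e_1,\dots,e_n$, and hence of $a_1,\dots,a_n$. So $y^n$ is the optimal residual for $\{1,\dots,n\}$, and only column $n+1$ is selected. This proves the claim.

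Now $\langle h_i,y^i\rangle\ge\frac12\delta\log L$. Lemma 5.3 with $N=2L$ yields $|A|\ge c\,\kappa^2\log^2\kappa$.

*Algorithm 2.3.* Let $L=2\lfloor\sqrt{\log\kappa}\rfloor$. Let $K_0$ have the columns $\alpha_je_j$ with $\alpha_j=\kappa L^{-j}$, $1\le j\le M$. For large $\kappa$, all $\alpha_j$ are at least $L^2$. The iteration decouples, and

$$\langle e_j,y^n\rangle=\alpha_j^{-1}+(1-\gamma L^{-2j})^n(\delta-\alpha_j^{-1}).$$

At time $n=\lceil L^{2i}/\gamma\rceil$, the power is at most $e^{-L^2}$ for $j<i$ and at least $1-2L^{-2}$ for $j>i$. The coordinates are therefore at most $\delta/4$ for $j<i$ and at least $3\delta/4$ for $j>i$. This proves (5.7) with $N=\lceil L^{4L}/\gamma\rceil$. Lemma 5.3 yields $|A|\ge c\,\kappa^2(\log\log\kappa)^2$.

### 5.3. Injective operators.

Extend any of the three matrices by zero columns to $\ell^2$. Replace it by

$$u\mapsto\big(Ku,(\varepsilon u_k/k)_k\big),$$

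and replace $f$ by $(f,0)$. This operator is compact and injective, and its norm is less than $\kappa$ for small $\varepsilon>0$. The added indices are never activated.

The finitely many activations constructed above persist for small $\varepsilon$:

- For Algorithm 2.3, the iterates depend continuously on $\varepsilon$.
- For Algorithm 2.2, the residuals on each working set are continuous, and no column outside it lies on the threshold.
- For Algorithm 2.1, no column lies on the threshold before time $N$. So these steps are continuous in $\varepsilon$, and the support of $u^N$ is preserved.

In the last case, the minimizer over the first coordinate also varies continuously. All other columns stay strictly below the threshold there, so it remains the global minimizer.

Finally, take the orthogonal sum with multiplication by $\kappa$ on $\mathbf R$, with zero data in that component. The norm is now exactly $\kappa$, and the runs are unchanged. This completes the proof of Theorem 2.5. $\square$

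## 6. Conclusion.

The coefficients which iterated hard shrinkage accumulates exceed the worst-case support size $\kappa^2$ of a minimizer by at most a factor of order $\log^2\kappa$. This factor does occur, and exact minimization over the collected coefficients does not remove it, whereas continuation in the data does. For soft shrinkage only $O(\log\kappa)$ dyadic times matter, which reduces the factor to $(\log\log\kappa)^2$.

These are worst-case counts in exact arithmetic. They do not measure the size of the spurious coefficients, which is small in the examples of §5. Since Theorem 3.3 holds for general penalties, it also applies to other convex modifications of the $\ell^1$-norm at large values. Methods with momentum are not covered, because our arguments use the monotone decrease of the functional.

## REFERENCES

[1] G. Alexits, *Convergence Problems of Orthogonal Series*, Pergamon Press, 1961.

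[2] F. Bach, *Duality between subgradient and conditional gradient methods*, SIAM Journal on Optimization, 25 (2015), pp. 115–129.

[3] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM Journal on Imaging Sciences, 2 (2009), pp. 183–202.

[4] K. Bredies, M. Carioni, S. Fanzon, and D. Walter, *Asymptotic linear convergence of fully-corrective generalized conditional gradient methods*, Mathematical Programming, 205 (2024), pp. 135–202.

[5] K. Bredies and D. A. Lorenz, *Iterated hard shrinkage for minimization problems with sparsity constraints*, SIAM Journal on Scientific Computing, 30 (2008), pp. 657–683.

[6] K. Bredies and D. A. Lorenz, *Linear convergence of iterative soft-thresholding*, Journal of Fourier Analysis and Applications, 14 (2008), pp. 813–837.

[7] S.-W. Cheng and M. T. Wong, *A dynamic working set method for compressed sensing*, arXiv:2505.09370, 2025.

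[8] S. Dahlke, M. Fornasier, and T. Raasch, *Multilevel preconditioning and adaptive sparse solution of inverse problems*, Mathematics of Computation, 81 (2012), pp. 419–446.

[9] I. Daubechies, M. Defrise, and C. De Mol, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Communications on Pure and Applied Mathematics, 57 (2004), pp. 1413–1457.

[10] K. Fountoulakis and D. Martínez-Rubio, *Complexity of classical acceleration for $\ell_1$-regularized PageRank*, arXiv:2602.21138, 2026.

[11] G. Garrigos, L. Rosasco, and S. Villa, *Thresholding gradient methods in Hilbert spaces: support identification and linear convergence*, ESAIM: Control, Optimisation and Calculus of Variations, 26 (2020), article 28.

[12] E. T. Hale, W. Yin, and Y. Zhang, *Fixed-point continuation for $\ell_1$-minimization: methodology and convergence*, SIAM Journal on Optimization, 19 (2008), pp. 1107–1130.

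[13] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, 1989.

[14] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, arXiv:1205.0079, 2012.

[15] M. Massias, A. Gramfort, and J. Salmon, *From safe screening rules to working sets for faster Lasso-type solvers*, arXiv:1703.07285, 2017.

[16] F. Móricz, *Moment inequalities and the strong laws of large numbers*, Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete, 35 (1976), pp. 299–314.

[17] L. Xiao and T. Zhang, *A proximal-gradient homotopy method for the sparse least-squares problem*, SIAM Journal on Optimization, 23 (2013), pp. 1062–1091.

[18] *Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces*, preprint, arXiv:2612.28766, 2026.
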